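# Search-Free Causal Structure Discovery from the Scale Weights of MIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescriptive pricing needs a causal model of demand. The method based on the mixed information criterion (MIC) first regresses each variable on all the others and keeps the optimal losses as scale weights. It then runs an exponential search over variable orders. We ask how much the preliminary regressions already determine. Consider $D$ continuous variables with linear relations, Laplace noise of unknown scales, and exogenous factors of any type. We prove that the second moments and any $D-1$ of the weights determine the causal graph and all its coefficients, for every parameter value. The number $D-1$ is optimal: no continuous summary with fewer coordinates can replace the weights. Recovery needs no search and no further access to the data, and its errors do not accumulate with $D$. In contrast, the regression supports, which MIC uses to cut its search space, yield no cut inside a connected graph.

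## 1 Introduction

Prescriptive pricing optimizes prices over a fitted demand model, so the model must describe what happens when a price is changed. Wei, Feng and Liu [2018] learn such a model as a causal graph in two stages. The first stage regresses each variable on all the others. For a continuous variable with Laplace noise, this is a least absolute deviation (LAD) regression. Its optimal loss becomes a scale weight in the MIC score, and its support is used to cut the search space. The second stage searches over variable orders, at a worst-case cost exponential in the largest uncut block.

*How much of the causal structure has the first stage already determined?* With squared loss, its output would be a function of the covariance matrix, which every order fits equally well. With absolute loss, each weight adds one non-Gaussian number, and these numbers would have to distinguish up to $D!$ models with the same covariance. We show that they always do, and that essentially none of them is redundant.

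Linear non-Gaussian acyclic models are identifiable from their full distribution [Shimizu *et al.*, 2006]. Sequential methods find a source or a sink and then evaluate new statistics of new residuals [Shimizu *et al.*, 2011; Wang and Drton, 2020; Zhao *et al.*, 2022]. Two of them are especially close to our setting. Ruiz *et al.* [2022] assume, as we do, a known noise shape with unknown scales. For Laplace noise they compare the $\ell_1$ and $\ell_2$ norms of residuals, which they update from the data at each step. The bottom-up method of Shah *et al.* [2026] starts, for Laplace noise, from the same losses as MIC. Its stated guarantee assumes equal noise scales, and it refits after each removal, using order $D^2$ regressions. Absolute residuals also underlie the score of Chaudhuri *et al.* [2026], which is optimized over graphs.

Other results use a summary fixed in advance. Ancestor regression [Schultheiss and Bühlmann, 2023] needs no known noise shape, but it uses $D(D-1)$ coefficients and misses ancestors at certain parameter values, even under Laplace noise. The covariance identifies the graph if the noise variances are known up to a common factor [Loh and Bühlmann, 2014], and sinks can then be removed by Schur complements [Ghoshal and Honorio, 2018]. Those $D-1$ variance ratios are side information, defined through the unknown graph. The MIC weights are optimal values of convex programs that involve no graph.

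Our contributions are as follows.

**Identifiability from the weights:** Second moments and any $D-1$ weights determine the model. No faithfulness, genericity, sparsity or equality of scales is needed.

**An optimal count:** Every continuous summary that identifies the model together with the second moments has at least $D-1$ coordinates. To our knowledge this is the first bound of its kind. It also shows that the side information of Loh and Bühlmann has the least possible length.

**Search-free inference:** An elimination algorithm recovers the model. Its error tolerance depends only on edge strength and out-degree.

**Limits of search space cutting:** In the population, the strongly connected components used by MIC never split a connected graph. Residual covariances give valid ancestor constraints instead.

Our results treat discrete variables as exogenous, as season, weather and promotion are in the pricing simulation of Wei *et al.* They do not cover discrete mediators or nonlinear relations among the endogenous variables.

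## 2 Causal Modeling with Exogenous Factors

Let $X=(X_1,\dots,X_D)$, $D\ge2$, be continuous. Let $Z$ be a possibly empty vector of exogenous factors with a finite, nonsingular second-moment matrix. Its coordinates may be discrete or continuous, may depend on each other, and may include a constant. The model is

$$X=BX+\Gamma Z+\operatorname{diag}(b)\,\varepsilon,\qquad b_i>0. \tag{1}$$

The graph $G$ has an edge $i\to j$ when $B_{ji}\neq0$, and is acyclic. The $\varepsilon_i$ are independent of each other and of $Z$.

The main case is standard Laplace noise. Except in Theorem 4 and Section 4, we need only a known common law of the form

$$\varepsilon_i=\sqrt{\pi V_i/2}\;\zeta_i,\qquad \mathbb E\sqrt{V_i}=1, \tag{2}$$

where $\zeta_i$ is standard normal and $V_i>0$ is independent of $\zeta_i$, integrable and not constant. Laplace noise corresponds to exponential $V_i$ with mean $4/\pi$. Rescaled logistic and finite-variance Student laws also qualify. Write $\sigma^2=\mathbb E\varepsilon_i^2$.

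Put $A=\operatorname{diag}(b)^{-1}(I-B)$ and $H=(I-B)^{-1}\Gamma$, so that $X=A^{-1}\varepsilon+HZ$. The second moments of $(X,Z)$ determine $H$ by least squares. They therefore determine

$$\Sigma=\operatorname{Cov}(X-HZ),\qquad \Theta=\sigma^2\Sigma^{-1}=A^TA. \tag{3}$$

The $i$-th column $a_i$ of $A$ is supported exactly on $i$ and its children. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

The population *scale weights* are

$$w_i=\min_{\beta,\gamma}\ \mathbb E\,|X_i-\beta^TX_{-i}-\gamma^TZ|, \tag{4}$$

and $r_i$ denotes the optimal residual. Equation (8) of Wei *et al.* records the minimal Laplace negative log-likelihood. Per observation, its population value is a known increasing function of (4), whether the working scale is fixed or fitted. The two versions carry the same information.

### 2.1 Identifiability from the Scale Weights

**Definition 1 (Identifying Summary)** *Fix the laws of $Z$ and $\varepsilon$. A summary of length $m$ is a continuous map $F$ from the parameters $(B,\Gamma,b)$ of (1) to $\mathbb R^m$. It is identifying if $F$ and the second moments of $(X,Z)$ together determine $(B,\Gamma,b)$.*

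The parameter set includes all acyclic $B$ and has the Euclidean topology. Lists of finite moments, cumulants or LAD losses are summaries. So is side information such as the true noise scales.

**Theorem 1** *Any $D-1$ of the weights $w_1,\dots,w_D$ form an identifying summary.*

**Theorem 2** *Let $1\le k\le D-1$, and let $F$ be a summary of length*

$$m<D-\lceil D/(k+1)\rceil .$$

*Then two models with in-degrees at most $k$ have the same second moments and the same value of $F$, although their graphs are nonempty and exact reverses of each other. They can be chosen with $I\preceq\Sigma\preceq3I$ and $\|B-B'\|_{\mathrm F}\ge\sqrt2/3$.*

Taking $k=D-1$ gives the exact count: **the shortest identifying summary has length $D-1$, and the MIC weights provide one.**

The idea behind Theorem 1 is that $\Theta_{ii}$ and $w_i$ measure the same column $a_i$ in two different norms. Comparing the norms tests whether $i$ has a child. Once some children have been removed, their entries in $a_i$ are known, and the *same* weight tests whether another child remains. Section 3 gives the proof.

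For Theorem 2, we construct a sphere of models on which antipodal points have equal covariances and opposite causal orders. The formal proof is in Appendix A.

## 3 Causal Inference

### 3.1 Scale Weights as Dual Norms

For vectors of any finite length, define the norm and dual norm

$$L(c)=\mathbb E|c^T\varepsilon|=\mathbb E\Big(\sum_l c_l^2V_l\Big)^{1/2},\qquad L^*(a)=\max_{c\ne0}\frac{a^Tc}{L(c)}. \tag{5}$$

Both depend only on the known noise law. They are unchanged by permuting coordinates, changing signs or appending zeros.

**Lemma 1** *For $a\neq0$, the problem $\min\{L(c):a^Tc=1\}$ has value $1/L^*(a)$ and a unique solution $c$. Moreover:*

1. *$\nabla L(c)=a/L^*(a)$, and $c$ has the same support and signs as $a$.*
2. *For $j,l$ in this support, $c_j/a_j=c_l/a_l$ if and only if $|a_j|=|a_l|$.*

The proof is in Appendix B. Let $C$ be the matrix whose $i$-th column is the solution for the $i$-th column of $A$.

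**Lemma 2** *Regression (4) has a unique solution, and*

$$r_i=\sum_l C_{li}\varepsilon_l,\qquad w_i=1/L^*(a_i).$$

*Proof:* A candidate residual is $v^TX-\gamma^TZ$ with $v_i=1$. It equals $c^T\varepsilon+h^TZ$, where $c=A^{-T}v$ and $h=H^Tv-\gamma$. The constraint becomes $a_i^Tc=1$, and $h$ is free. Since $c^T\varepsilon$ has a positive symmetric density, $z\mapsto\mathbb E|c^T\varepsilon+z|$ is minimized only at zero. Conditioning on $Z$ forces $h=0$, and Lemma 1 applies. ■

The next lemma compares a vector with the vector obtained by merging a group of its coordinates into one. Its concavity step is a case of the known moment comparisons for Gaussian mixtures [Eskenazis *et al.*, 2018].

**Lemma 3** *Let $a=(p,q)$ with $q\ne0$, where $p$ may be empty. Then*

$$L^*(p,\|q\|)\ge L^*(p,q),$$

*with equality if and only if $q$ has exactly one nonzero entry.*

*Proof:* If $q$ has one nonzero entry, equality follows from the symmetries of $L^*$. Otherwise, let $c=(s,t)$ be the solution in Lemma 1, split in the same way as $a$. Then $t$ has at least two nonzero entries. With $S_0=\sum_l s_l^2V_l$, concavity gives

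$$\Big(S_0+\sum_l t_l^2V_l\Big)^{1/2}\ge\sum_l\frac{t_l^2}{\|t\|^2}\big(S_0+\|t\|^2V_l\big)^{1/2}.$$

The $V_l$ are independent and not constant, so the inequality is strict with positive probability. Taking expectations gives $L(s,t)>L(s,\|t\|)$.

Now use $(s,\|t\|)$ as a test vector in (5). Since $p^Ts+\|q\|\|t\|\ge a^Tc=1$, we obtain

$$\frac{L^*(p,\|q\|)}{L^*(p,q)}\ge\frac{L(s,t)}{L(s,\|t\|)}>1. \tag{6}$$

■

### 3.2 Weight-Based Causal Inference

Algorithm 1 uses the Schur complement update of Ghoshal and Honorio [2018]. The new step is the sink test in line 3, which reuses the original weights in every round.

**Algorithm 1** Elimination with fixed weights

```
Input:  Θ and weights w_1, ..., w_D
Output: B and b
1: R ← {1,...,D},  K ← ∅,  M ← Θ,  A ← 0
2: while R ≠ ∅ do
3:    Δ_i ← w_i · L*( A[K,i], sqrt(M[i,i]) ) − 1   for i ∈ R
4:    j ← an index in R minimizing Δ_i
5:    A[j,R] ← M[j,R] / sqrt(M[j,j])
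6:    R ← R \ {j},  K ← K ∪ {j}
7:    M ← M[R,R] − A[j,R]ᵀ A[j,R]
8: end while
9: return b_i = 1/A[i,i] and B = I − diag(b) A
```

**Theorem 3** *With exact inputs, Algorithm 1 returns the true $(B,b)$. It can be run with $O(D^3)$ arithmetic operations and at most $D+|E|$ evaluations of $L^*$, where $E$ is the edge set of $G$. Any one weight may be omitted.*

*Proof:* We show by induction that $R$ contains all parents of its members, that the rows indexed by $K$ are correct, and that $M=A_{RR}^TA_{RR}$ for the true $A$. Initially this is (3).

Under the induction hypothesis, $M_{ii}=\|A_{R,i}\|^2$. By Lemma 2,

$$\Delta_i=\frac{L^*(A_{K,i},\|A_{R,i}\|)}{L^*(A_{K,i},A_{R,i})}-1. \tag{7}$$

By Lemma 3, $\Delta_i\ge0$, with equality exactly when $i$ has no child in $R$. Such a node exists, so the selected node $j$ is one.

The column $A_{R,j}$ therefore has the single nonzero entry $A_{jj}>0$, and $M_{j,R}=A_{jj}A_{j,R}$. Also $A_{j,K}=0$, because the parents of $j$ lie in $R$. Line 5 thus recovers row $j$, and line 7 subtracts its contribution. The smaller set $R$ still contains the parents of its members. This completes the induction.

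Each update costs $O(D^2)$. Removing $j$ changes $\Delta_i$ only if $i\to j$ is an edge, which bounds the number of evaluations. If one weight is missing, select its node exactly when no other remaining node has $\Delta_i=0$. ■

Theorem 1 follows, since $\Gamma=(I-B)H$ and the weights are continuous by Lemma 2. Each evaluation of $L^*$ is a convex problem involving no data. With exact inputs it has at most $d+1$ variables, where $d$ is the maximum out-degree.

Later rounds use rows computed earlier, so errors might be expected to accumulate. The next theorem rules this out. For a nonempty graph, define the edge strength

$$\mu=\min_{i\to j}\frac{A_{ii}|A_{ji}|}{\|a_i\|^2}\in(0,1/2].$$

It does not depend on the units of the variables.

**Theorem 4** *Let the noise be Laplace. Suppose that Algorithm 1 receives inputs satisfying*

$$(1-\eta)\Theta\preceq\hat\Theta\preceq(1+\eta)\Theta,\qquad \max_i|\hat w_i/w_i-1|\le\eta,\qquad \eta<\frac{\mu^2}{1600\sqrt{d+1}}.$$

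*Then it removes the nodes in a reverse causal order, and the computed columns satisfy*

$$\|\hat a_i-a_i\|\le2\eta\sqrt{d+1}\,\|a_i\|.$$

*For $i\ne j$, the edge $i\to j$ is present exactly when $|\hat A_{ji}|>\frac\mu2\|\hat a_i\|$.*

Neither $D$ nor the condition number of $\Sigma$ enters this tolerance. The proof is in Appendix C.

### 3.3 Ancestor Relations from the Regressions

Let $G_c$ have an arrow $j\to i$ when $X_j$ has a nonzero coefficient in regression (4). This is the population potential-parent graph of Wei *et al.*, restricted to $X$. Their cutting rule orders two variables only if they lie in different strongly connected components.

**Theorem 5** *For every parameter value, the strongly connected components of $G_c$ are the connected components of the skeleton of $G$.*

*Proof:* By Lemma 2, the coefficient of $X_j$ in $r_i$ is

$$v_{ij}=\sum_l C_{li}A_{lj}.$$

By Lemma 1, term $l$ is nonzero exactly when the family $\{l\}\cup Pa(l)$ contains both $i$ and $j$. Hence $G_c$ has no arrows between components of $G$.

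Split one component into nonempty sets $S$ and $S'$. Some family meets both sets. Let $l$ be the last node with such a family in a causal order. If $l\in S$, take $i=l$ and a parent $j\in S'$. If $l\in S'$, take $j=l$ and a parent $i\in S$.

In either case, term $l$ of $v_{ij}$ is nonzero. Any other nonzero term would come from a child of $l$ whose family meets both sets, contrary to the choice of $l$. Thus every split has an arrow from $S'$ to $S$, which proves strong connectivity. ■

Adding the nodes of $Z$ cannot split these components. For connected $G$, the population rule therefore gives no constraint among $X_1,\dots,X_D$. The residuals of the same regressions do give constraints.

**Theorem 6** *Let $G_r$ have an arrow $i\to j$, $i\ne j$, when $\mathbb E[r_iX_j]\neq0$. Every arrow of $G_r$ points from an ancestor to a descendant in $G$. If an edge $i\to j$ of $G$ is the only directed path from $i$ to $j$, then it belongs to $G_r$ if and only if $|B_{ji}|b_i\ne b_j$.*

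*Proof:* We have $\mathbb E[r_iX_j]=\sigma^2\sum_l C_{li}(A^{-1})_{jl}$. A nonzero term requires $l$ to be $i$ or a child of $i$, and $j$ to be $l$ or a descendant of $l$. This proves the first claim.

For an edge that is the only path, just $l=i$ and $l=j$ contribute. Using $(A^{-1})_{jj}=b_j$ and $(A^{-1})_{ji}=-A_{ji}b_ib_j$, we get

$$\mathbb E[r_iX_j]=\sigma^2b_jA_{ji}\Big(\frac{C_{ji}}{A_{ji}}-\frac{C_{ii}}{A_{ii}}\Big).$$

By Lemma 1, this vanishes exactly when $|A_{ji}|=A_{ii}$, that is, when $|B_{ji}|b_i=b_j$. ■

Such edges generate the ancestor relation. The transitive closure of $G_r$ therefore recovers it unless one of them has $|B_{ji}|b_i=b_j$. Theorem 6 is a LAD counterpart of ancestor regression, which has the same exception [Schultheiss and Bühlmann, 2023, Proposition 2]. Theorem 1 has no exception.

## 4 Worked Examples

### 4.1 A Pricing Chain

Let a competitor's price, a retailer's price and the retailer's sales, all centered, satisfy

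$$X_1=\varepsilon_1,\qquad X_2=X_1+\varepsilon_2,\qquad X_3=-X_2+\varepsilon_3,$$

with standard Laplace noise. Conditional independence orients neither edge. The graph $G_c$ is strongly connected, and both edges fall under the exception just described.

The sum of two standard Laplace variables has density $(1+|x|)e^{-|x|}/4$. Hence $L(1,1)=3/2$ and $L^*(1,1)=4/3$, and

$$\Theta=\begin{pmatrix}2&-1&0\\-1&2&1\\0&1&1\end{pmatrix},\qquad w=(3/4,\ 3/4,\ 1).$$

In the first round, $\Delta_1=\Delta_2=3\sqrt2/4-1>0$ and $\Delta_3=0$. The algorithm removes node 3 and recovers the row $(0,1,1)$. In the second round, $\Delta_1$ is unchanged and $\Delta_2=\frac34L^*(1,1)-1=0$. The remaining rows are then found to be $(-1,1,0)$ and $(1,0,0)$.

### 4.2 Unequal Noise Shapes

Theorem 1 fails if each noise may have its own unknown shape. Keep the first two equations above, with $\varepsilon_2$ Laplace. Let $\varepsilon_1$ be a Gaussian scale mixture of variance 2 whose mixing variable is gamma with shape $\alpha\in(0,1]$.

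Then $w_2=1$, and

$$w_1=\min_{0\le\beta\le1}\mathbb E|(1-\beta)\varepsilon_1-\beta\varepsilon_2|$$

is continuous in $\alpha$. It equals $3/4$ at $\alpha=1$, while $w_1\le\mathbb E|\varepsilon_1|\to0$ as $\alpha\to0$. So $\sqrt2w_1=1$ for some $\alpha$. The pair $(\sqrt2X_1,X_2)$ then has equal variances and equal weights. Exchanging its coordinates reverses the edge and preserves both the covariance and the weights.

## 5 Conclusion

For linear Laplace models with exogenous factors, the scale weights of MIC and the second moments determine the causal model before any search begins. Any $D-1$ weights suffice, and no shorter continuous summary does. It remains open whether this extends to binary mediators, and whether the LAD coefficients can replace the second moments.

## A Proof of the Lower Bound

We use the Borsuk–Ulam theorem: a continuous map from the sphere $S^n$ to $\mathbb R^m$, $m\le n$, takes equal values at some antipodal pair [Matoušek, 2003]. Its use against continuous encodings is classical [DeVore *et al.*, 1989]. The difficulty here is to reverse the causal order continuously while keeping every model acyclic and antipodal covariances equal.

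**The covariances.** Divide the indices into $g=\lceil D/(k+1)\rceil$ nonempty blocks of size at most $k+1$. Call the smallest index of each block its anchor. Let $\mathbb S$ be the set of unit vectors $x\in\mathbb R^D$ that vanish at the anchors. It is a sphere of dimension $D-g-1\ge m$.

For a non-anchor $j$, define

$$\rho_j(x)=\operatorname{dist}\big(x_j,\ \operatorname{conv}\{x_l:l<j,\ l\text{ in the block of }j\}\big).$$

These functions are continuous and even. They do not all vanish, since $\rho_j(x)>0$ at the first nonzero coordinate of $x$. Set $u_j=1$ at anchors and $u_j=\rho_j/\|\rho\|$ elsewhere. For distinct $i,j$ in one block,

$$x_i=x_j\quad\Longrightarrow\quad u_iu_j=0, \tag{8}$$

because $\rho$ vanishes at the larger of the two indices.

Let $\Sigma(x)$ be block diagonal, equal to $I+u_Ju_J^T$ on each block $J$. Then $\Sigma(-x)=\Sigma(x)$. Since $\|u_J\|^2\le2$, we also have $I\preceq\Sigma(x)\preceq3I$.

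**The models.** For $i,j$ in a block $J$, put

$$s_j=\sum_{l\in J:\,x_l<x_j}u_l^2,\qquad B_{ji}=\frac{u_iu_j\mathbf 1[x_i<x_j]}{1+s_j},\qquad \sigma^2b_j^2=1+\frac{u_j^2}{1+s_j}. \tag{9}$$

Set all other entries of $B$, and $\Gamma$, to zero. Edges point toward larger coordinates of $x$, so the graph is acyclic. Its in-degrees are at most $k$.

To check the covariance, order each block by increasing $x$, breaking ties arbitrarily. Under $\Sigma(x)$, least squares regression of coordinate $j$ on its predecessors $P$ in the block has coefficients and residual variance

$$(I+u_Pu_P^T)^{-1}u_Pu_j=\frac{u_Pu_j}{1+\|u_P\|^2},\qquad 1+\frac{u_j^2}{1+\|u_P\|^2}.$$

By (8), ties do not affect these expressions, so they agree with (9). Successive least squares residuals are uncorrelated. Hence $(I-B)\Sigma(x)(I-B)^T=\sigma^2\operatorname{diag}(b)^2$, and model (9) has covariance $\Sigma(x)$.

**Continuity.** Fix $x$ and $j$. If $u_j(x)=0$, the bounds $|B_{ji}|\le u_j$ and $|\sigma^2b_j^2-1|\le u_j^2$ give continuity of row $j$ and of $b_j$ at $x$. If $u_j(x)\ne0$, then by (8) every other $l$ in the block has $x_l\ne x_j$ or $u_l(x)=0$. In both cases $u_l\mathbf 1[x_l<x_j]$ is continuous at $x$, and hence so is (9).

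**The collision.** Composing (9) with $F$ gives a continuous map $\mathbb S\to\mathbb R^m$. It takes the same value at some pair $x,-x$. These two models have the same second moments, and their graphs are exact reverses.

In either model, the coefficient joining a non-anchor $j$ to its anchor is at least $u_j/3$. Each coefficient matrix therefore has squared Frobenius norm at least $1/9$. Their supports are disjoint, so their distance is at least $\sqrt2/3$. This proves Theorem 2. ■

The proof uses no property of the noise law beyond its mean and variance, so it also applies to Gaussian models with side information.

## B Proof of Lemma 1

The optimal value follows from homogeneity. For each positive $V$, the map $c\mapsto(\sum_l c_l^2V_l)^{1/2}$ is a Euclidean norm. The triangle inequality for $L$ is therefore strict for nonparallel vectors, and the minimizer on $a^Tc=1$ is unique.

Write $S=\sum_l c_l^2V_l$. For $c\neq0$,

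$$\partial_lL(c)=\mathbb E[c_lV_lS^{-1/2}]. \tag{10}$$

The integrand is bounded in absolute value by $\sqrt{V_l}$. This justifies differentiation and shows that the derivative is continuous. At the minimizer, $\nabla L(c)=\lambda a$. Taking the inner product with $c$ gives $\lambda=L(c)=1/L^*(a)$. Together with (10), this proves part 1.

On the support, put $g_l=\mathbb E[V_lS^{-1/2}]$, so that $c_l/a_l=\lambda/g_l$. Let $S'$ be $S$ with $V_j$ and $V_l$ exchanged. Then

$$g_j-g_l=\tfrac12\mathbb E\big[(V_j-V_l)(S^{-1/2}-S'^{-1/2})\big],\qquad S-S'=(c_j^2-c_l^2)(V_j-V_l).$$

If $|c_j|\ne|c_l|$, the integrand has a fixed strict sign whenever $V_j\ne V_l$, so $g_j\ne g_l$. Thus equal ratios imply $|c_j|=|c_l|$, and hence $|a_j|=|a_l|$.

Conversely, if $|a_j|=|a_l|$, a signed exchange of the two coordinates preserves the minimization problem. Uniqueness then gives equal ratios. ■

## C Proof of Stability

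For Laplace noise, $\mathbb EV_l=4/\pi$ and $\mathbb EV_l^{-1/2}=\pi/2$. Concavity and Jensen's inequality in (5) give $\|c\|\le L(c)\le(2/\sqrt\pi)\|c\|$. Consequently,

$$L^*(a)\le\|a\|,\qquad 1\le w_i\|a_i\|\le2/\sqrt\pi. \tag{11}$$

**Step 1: the exact gap.** Suppose that $i\in R$ has a child $j\in R$. Rescale the $i$-th column of $C$ to a unit vector $c=(s,t)$, split along $K$ and $R$.

Given the other mixing variables, $S^{-1/2}$ is nonincreasing in $V_l$. Chebyshev's association inequality, followed by convexity of $z^{-1/2}$, gives

$$\mathbb E[V_lS^{-1/2}]\le\mathbb EV_l\;\mathbb ES^{-1/2}\le\mathbb EV_l\;\mathbb EV_l^{-1/2}=2.$$

Positive rescaling does not change $\nabla L(c)=w_ia_i$. Equations (10) and (11) thus give $|c_l|\ge|A_{li}|/(2\|a_i\|)$, and so $t_i^2t_j^2\ge\mu^2/16$.

Now use the identity $\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos yY)\,y^{-2}dy$, the Laplace characteristic function $(1+y^2)^{-1}$, and $1+z\le e^z$. They give

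$$\begin{aligned}L(s,t)-L(s,\|t\|)&=\frac2\pi\int_0^\infty\frac{\prod_l(1+t_l^2y^2)-1-\|t\|^2y^2}{y^2(1+\|t\|^2y^2)\prod_l(1+c_l^2y^2)}\,dy\\&\ge\frac2\pi\,t_i^2t_j^2\int_0^\infty y^2e^{-2y^2}dy=\frac{t_i^2t_j^2}{4\sqrt{2\pi}}.\end{aligned}$$

Since $L(s,\|t\|)\le2/\sqrt\pi$, equations (6) and (7) yield

$$\Delta_i\ge\frac{\mu^2}{128\sqrt2}>\frac{\mu^2}{200}. \tag{12}$$

**Step 2: perturbation of the columns.** Label the nodes in any causal order, so that $A$ is lower triangular. Write $\hat\Theta=\hat A^T\hat A$, with $\hat A$ lower triangular and positive on the diagonal. Then $U=\hat AA^{-1}$ has the same form, and $U^TU=I+W$ with $\|W\|\le\eta\le1/4$.

Fix $l$ and let $J=\{l+1,\dots,D\}$. Triangularity gives

$$U_{JJ}^TU_{JJ}=I+W_{JJ},\qquad U_{JJ}^TU_{J,l}=W_{J,l},\qquad U_{ll}^2=1+W_{ll}-\|U_{J,l}\|^2.$$

Hence $\|U_{J,l}\|^2\le\eta^2/(1-\eta)$ and $|U_{ll}-1|\le\eta/(1-\eta)$. Every column of $U-I$ therefore has norm at most $2\eta$. With $\xi=2\eta\sqrt{d+1}<\mu^2/800$, this gives

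$$\|\hat a_i-a_i\|\le2\eta\|a_i\|_1\le\xi\|a_i\|. \tag{13}$$

**Step 3: induction over rounds.** Suppose that every node removed so far was a sink of the remaining graph. Extend these choices to a reverse causal order, and apply Step 2 to the corresponding causal order. By the elimination identities in the proof of Theorem 3, the stored rows are the rows of $\hat A$ indexed by $K$, and the current matrix is $\hat A_{RR}^T\hat A_{RR}$.

The map $(p,q)\mapsto(p,\|q\|)$ is 1-Lipschitz, and so is $L^*$ by (11). Thus (11) and (13) imply

$$|\hat\Delta_i-\Delta_i|\le\frac2{\sqrt\pi}\big((1+\eta)\xi+\eta\big)\le2\xi<\frac{\mu^2}{400}.$$

By (12), every sink has a smaller computed value than every non-sink. The next choice is therefore a sink, and (13) holds for the final output.

Finally, an edge has $|A_{ji}|\ge\mu\|a_i\|$, so $|\hat A_{ji}|\ge(\mu-\xi)\|a_i\|$. A non-edge has $|\hat A_{ji}|\le\xi\|a_i\|$. Since $\|\hat a_i\|/\|a_i\|\in[1-\xi,1+\xi]$, the threshold $\frac\mu2\|\hat a_i\|$ separates the two cases. This proves Theorem 4. ■

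## References

[Chaudhuri *et al.*, 2026] Anamitra Chaudhuri, Anirban Bhattacharya, and Yang Ni. MARCEDES: Score-based causal discovery under non-Gaussianity with continuous optimization. *arXiv:2609.30643*, 2026.

[DeVore *et al.*, 1989] Ronald DeVore, Ralph Howard, and Charles Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

[Eskenazis *et al.*, 2018] Alexandros Eskenazis, Piotr Nayar, and Tomasz Tkocz. Gaussian mixtures: entropy and geometric inequalities. *The Annals of Probability*, 46(5):2908–2945, 2018.

[Ghoshal and Honorio, 2018] Asish Ghoshal and Jean Honorio. Learning linear structural equation models in polynomial time and sample complexity. *Artificial Intelligence and Statistics*, 2018.

[Loh and Bühlmann, 2014] Po-Ling Loh and Peter Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research*, 15:3065–3105, 2014.

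[Matoušek, 2003] Jiří Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[Ruiz *et al.*, 2022] Gabriel Ruiz, Oscar Hernan Madrid Padilla, and Qing Zhou. Sequentially learning the topological ordering of causal directed acyclic graphs with likelihood ratio scores. *arXiv:2202.01748*, 2022.

[Schultheiss and Bühlmann, 2023] Christoph Schultheiss and Peter Bühlmann. Ancestor regression in linear structural equation models. *Biometrika*, 110(4), 2023. Numbering follows *arXiv:2205.08925*.

[Shah *et al.*, 2026] Ujas Shah, Panagiota Birmpa, and Rebecca Morrison. Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. *arXiv:2610.14246*, 2026.

[Shimizu *et al.*, 2006] Shohei Shimizu, Patrik O. Hoyer, Aapo Hyvärinen, and Antti Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

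[Shimizu *et al.*, 2011] Shohei Shimizu *et al.* DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *Journal of Machine Learning Research*, 12:1225–1248, 2011.

[Wang and Drton, 2020] Y. Samuel Wang and Mathias Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107(1):41–59, 2020.

[Wei *et al.*, 2018] Wenjuan Wei, Lu Feng, and Chunchen Liu. Mixed causal structure discovery with application to prescriptive pricing. *International Joint Conference on Artificial Intelligence*, 2018.

[Zhao *et al.*, 2022] Ruixuan Zhao, Xin He, and Junhui Wang. Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *Journal of Machine Learning Research*, 23, 2022.
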